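\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{definition}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Definition}]}{\end{trivlist}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}

\title{The Simulation Cost of Efficient GMM\\ under Approximate Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many calls to a simulator are necessary and sufficient to match optimal GMM when the moment function has to be simulated. All estimators and all ways of reusing random seeds are allowed. Efficiency is required uniformly over a class of strongly identified models with $d$ parameters, in which the moment function has H\"older smoothness $s>1$ in the parameter and the simulator has mean-square smoothness $H\le s$. If the calls are made without seeing the $n$ observations, the threshold for their number is $n$ when $d<2H$ and $n^{1+(d-2H)/(2s)}$ when $d>2H$. When $d=2H$, it is $n\log n$ for even $d$ and $n\log^2 n$ for odd $d$. We also find the threshold for any fixed number of data-dependent rounds of simulation, and hence the exact number of rounds that brings it down to $n$.
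\end{abstract}

\noindent\textbf{Keywords}: GMM; Approximate Constraint; Common Random Numbers; Minimax Lower Bound.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\theta_0\in\R^d$ be identified by
\begin{equation}\label{moment}
\int\Phi(\theta_0,x)\,d\mu(x)=0 .
\end{equation}
When $\Phi$ is known, the optimally weighted GMM estimator $\hat\theta$ of Hansen (1982) attains the efficiency bound of Chamberlain (1987). In structural models, $\Phi$ is often an expectation that must be simulated (McFadden, 1989; Pakes and Pollard, 1989). Rochet (2010) assumes that an approximation $\Phi_m$ is given, independent of the sample and accurate to order $1/\varphi_m$ uniformly in $\theta$. Under regularity conditions, he proves that the resulting GMM estimator satisfies
\begin{equation}\label{rochet}
n\,\E|\hat\theta_m-\hat\theta|^2=O(n\varphi_m^{-2})+o(1),
\end{equation}
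so that it is efficient if $n/\varphi_m^2\to0$.

We ask how small the approximation term in \eqref{rochet} can be made with $N$ runs of the simulator, when both the approximation and the estimator may be chosen freely. An approximation can be produced in two ways. It can be computed before the data are used, as with the surrogates described by Scheidegger (2026). It can also be evaluated on demand, in which case each iteration of the optimizer requests a new round of simulations. We obtain the optimal rate $\delta(N)$ for the first case, and for the second with any fixed number of rounds. The condition $n\delta(N)^2\to0$ is then necessary and sufficient for efficiency, uniformly over the class of smooth, strongly identified models defined below.

The rates depend on the smoothness $s>1$ of $\Phi$ in $\theta$ and on the mean-square smoothness $H\le s$ of the simulator at a fixed seed. The second exponent measures what common random numbers can contribute. Computing the approximation in advance loses nothing in rate if and only if $d<2H$. At $d=2H$, multilevel Monte Carlo is optimal when $d$ is odd, and a different construction saves a logarithmic factor over the multilevel bound when $d$ is even.

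Much of the theory of simulation estimators counts seeds and regards the simulated criterion as available at every $\theta$; see Nickl and P\"otscher (2010) and Kristensen and Salani\'e (2017). Creel et al.\ (2015) count the parameter values that are simulated, and give sufficient conditions for local polynomial smoothing. The two ends of our scale have known counterparts. For $H=0$, the rate for approximations computed in advance is the regression rate of Stone (1980), which sequential designs do not improve (Castro et al., 2005). For $H=s$, the powers of $N$ are familiar from parametric integration (Heinrich and Sindambiwe, 1999; Heinrich, 2001; Daun and Heinrich, 2014), where the multilevel method we use originates. The bounds we know from that literature concern global norms and leave a logarithmic gap at the critical smoothness.

Concerning rounds, Robinson (1988) shows that finitely many Newton steps after a search can reproduce an extremum estimator. Tang et al.\ (2011) invert a scalar regression function at the parametric rate in two stages. Duchi et al.\ (2018) prove lower bounds for batched convex optimization by nesting perturbations, a device we adapt. At the excluded endpoint $s=1$, $H=0$, our exponent takes the form found there. To our knowledge, the sharp rates for $0<H<s$, the two critical rates and the exponents for several rounds with $s>1$ are new.

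Section \ref{model} describes the model and the admissible procedures. Section \ref{offline} treats approximations computed in advance, and Section \ref{rounds} treats several rounds. All proofs are in the Appendix.

\section{The model}\label{model}

Let $k\ge d$ and $\Theta=[-1,1]^d$. To avoid boundary corrections, the simulator is defined on the larger cube $\Omega=[-5,5]^d$. It is a jointly measurable random function $\psi:\Omega\times\mathcal X\to\R^k$, and
$$\Phi(\theta,x)=\E\,\psi(\theta,x),\qquad F(\theta)=\int\Phi(\theta,\cdot)\,d\mu,\qquad F_n(\theta)=\int\Phi(\theta,\cdot)\,d\mu_n,$$
where $\mu_n$ is the empirical measure. No regularity in $x$ is assumed, so up to a Borel isomorphism we may take $\mathcal X=\R^k$. We write $|\cdot|$ for Euclidean and operator norms.

For a map $f$ with values in a Banach space, put $\|f\|_0=\sup_\theta\|f(\theta)\|$. For $\beta>0$ and $l=\lceil\beta\rceil-1$, put
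$$\|f\|_\beta=\max_{|\alpha|\le l}\|\partial^\alpha f\|_0+\max_{|\alpha|=l}\ \sup_{\theta\ne\theta'}\frac{\|\partial^\alpha f(\theta)-\partial^\alpha f(\theta')\|}{|\theta-\theta'|^{\beta-l}} .$$
Fix $s>1$, $H\in[0,s]$ and a constant $M$. The class $\mathcal C$ consists of all pairs formed by $\mu$ and the law of $\psi$ that satisfy the following.
\begin{itemize}
\item \textbf{Assumption 1:} $F$ vanishes at some $\theta_0\in[-\frac12,\frac12]^d$, and $|F(\theta)|\ge|\theta-\theta_0|/M$ on $\Theta$.
\item \textbf{Assumption 2:} $V=\int\Phi(\theta_0,\cdot)\Phi^t(\theta_0,\cdot)\,d\mu\ge M^{-1}I$.
\item \textbf{Assumption 3:} $\|\Phi(\cdot,x)\|_s\le\kappa(x)$ for all $x$, where $\int\kappa^4d\mu\le M^4$.
\item \textbf{Assumption 4:} $\|\psi(\cdot,x)\|_H\le\kappa(x)$ for all $x$, where $\theta\mapsto\psi(\theta,x)$ is viewed as a map into the space $L^2$ of random vectors.
\end{itemize}
With $H=0$, Assumption 4 only bounds the second moment of the simulator. A frequency simulator $\mathbf 1\{U\le p(\theta,x)\}$, with $U$ uniform and $p$ Lipschitz in $\theta$, has $H=1/2$. Lipschitz paths give $H=1$ and twice differentiable paths give $H=2$, provided the bounds on the paths are square integrable.

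Let $D=\nabla F(\theta_0)\in\R^{d\times k}$ and $B=[DV^{-1}D^t]^{-1}$. Up to $o_P(n^{-1/2})$, optimal GMM with the exact constraint equals
$$\theta_n^*=\theta_0-BDV^{-1}F_n(\theta_0).$$
Such an expansion characterizes efficient regular estimators (van der Vaart, 1998, Lemma 25.23), and we require it uniformly.

\begin{definition}
A sequence of estimators $T_n$ is \textit{efficient on $\mathcal C$} if, for every $\varepsilon>0$, $\sup_{\mathcal C}\PP(\sqrt n\,|T_n-\theta_n^*|>\varepsilon)\to0$.
\end{definition}

Let $\psi_1,\psi_2,\dots$ be independent copies of $\psi$, independent of the sample. A \textit{call} consists of a point $\theta\in\Omega$ and a seed $i$, and returns the function $\psi_i(\theta,\cdot)$. In the usual simulated method of moments, this function is a simulated vector minus a known statistic of $x$. Seeds may be reused, and only calls are charged.

\begin{definition}
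A \textit{procedure with budget $N$} makes at most $N$ calls and returns a function $T$ of the sample and the answers. All its choices are measurable and may be randomized. It is \textit{offline} if each call depends on the previous answers but not on the sample. It has \textit{$r$ rounds} if the calls form $r$ batches, each chosen from the sample and the answers to earlier batches.
\end{definition}

Offline procedures include every estimator based on an approximate constraint that is computed from $N$ calls before the sample is used.

\begin{definition}
A family of procedures has \textit{optimal rate} $\delta(N)$ if the following hold.
\begin{description}
\item[(L)] There is $c>0$ such that, for all $n\ge1$ and $N\ge2$, every procedure of the family with budget $N$ satisfies
$$\sup_{\mathcal C}\PP\big(|T-\theta_n^*|\ge c\,\delta(N)\big)\ge\tfrac14,$$
and the same inequality with $\theta_0$ in place of $\theta_n^*$.
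\item[(U)] For each $\varepsilon>0$ there is $C$ such that, for all $n,N\ge C$, some procedure of the family with budget $N$ satisfies
$$\sup_{\mathcal C}\PP\big(|T-\theta_n^*|>C\delta(N)+\varepsilon n^{-1/2}\big)\le\varepsilon .$$
\end{description}
\end{definition}

Throughout, $M$ is at least a sufficiently large constant $M_0(d,k,s,H)$. Procedures and constants may depend on $d,k,s,H,M$ and $r$, which are fixed. We put
$$\lambda=\frac{sd}{d+2s-2H},\qquad a_0=0,\qquad a_r=\frac{\lambda+\lambda^2+\dots+\lambda^r}{d}.$$

\section{Approximate constraints computed in advance}\label{offline}

\begin{theorem}[Offline approximation]\label{T1}
On the class $\mathcal C$ defined by Assumptions 1 to 4, offline procedures have optimal rate
$$\delta_1(N)=\begin{cases}
N^{-1/2}&\text{if } d<2H,\\
N^{-1/2}(\log N)^{1/2}&\text{if } d=2H\text{ and $d$ is even},\\
N^{-1/2}\log N&\text{if } d=2H\text{ and $d$ is odd},\\
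N^{-s/(d+2s-2H)}&\text{if } d>2H.
\end{cases}$$
One-round procedures have the same optimal rate. It is attained with calls that depend neither on the sample nor on any answer.
\end{theorem}

\begin{corollary}\label{C1}
Offline procedures with budgets $N_n\ge2$ can be efficient on $\mathcal C$ if and only if $N_n/N_n^*\to\infty$, where in the four cases above
$$N_n^*=n,\qquad n\log n,\qquad n\log^2n,\qquad n^{1+(d-2H)/(2s)} .$$
The same holds for one-round procedures.
\end{corollary}

For comparison, the direct way to reach accuracy $n^{-1/2}$ in advance is to run $n$ seeds at every node of a grid of mesh $n^{-1/(2s)}$ and interpolate. This takes $n^{1+d/(2s)}$ calls, which is the optimal order only when $H=0$.

The lower bounds use Gaussian data and Gaussian simulators with infinitely differentiable paths, so stronger moment conditions would not improve them. We perturb $\Phi$ by a function $f(\cdot-\tau)$ whose center $\tau$ is unknown to the design, and we let the simulation noise be white noise convolved with the same $f$. On average over $\tau$, each call then carries a bounded amount of information, whichever calls were made before with its seed. It remains to maximize $f(0)$ subject to an $s$-H\"older bound and to $[f]_H\lesssim N^{-1/2}$, where
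$$[f]_H=\text{the norm $\|\cdot\|_H$ of the map }\theta\mapsto f(\theta-\cdot)\in L^2(\R^d).$$
This explains the four cases. The norm $[f]_H$ controls $f(0)$ when $d<2H$, by Sobolev embedding. At $d=2H$ it fails to do so by a logarithmic factor, as in Brezis and Wainger (1980). That factor is smaller when $H$ is an integer, because $[f]_H$ is then a Sobolev norm, whereas otherwise it is a weaker Nikolskii norm.

For the upper bounds, we decompose $\Phi$ across scales in $\theta$ and estimate each scale with its own seeds. When $H=d/2$ is an integer, one finite difference of order $H$ serves all scales at once, and the budget need not be divided. This is a Monte Carlo version of Sobolev's integral representation. Reconstruction from simulated first differences is also used in rendering (Kettunen et al., 2015). The estimator itself takes a bounded number of Gauss--Newton steps, each with an independent approximate constraint. It therefore needs accuracy $\delta_1(N)$ only pointwise in $\theta$, whereas \eqref{rochet} asks for uniform accuracy.

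\section{Simulating in several rounds}\label{rounds}

By Theorem \ref{T1}, neither access to the sample nor sequential choice of the calls improves the rate by itself. When $d\ge2H$, the two together do.

\begin{theorem}[Several rounds]\label{T2}
Fix $r\ge2$. On the class $\mathcal C$, procedures with $r$ rounds have optimal rate
$$\delta_r(N)=N^{-\min(1/2,\,a_r)} .$$
Moreover, (L) holds with $\delta(N)=N^{-1/2}$ without any limit on the number of rounds.
\end{theorem}

\begin{corollary}\label{C2}
Procedures with $r\ge2$ rounds and budgets $N_n\ge2$ can be efficient on $\mathcal C$ if and only if
$$N_n\big/\max\big(n,\,n^{1/(2a_r)}\big)\to\infty .$$
The least number of rounds for which every budget with $N_n/n\to\infty$ suffices is $1$ if $d<2H$. Otherwise it is the least $r\ge2$ such that $\lambda+\dots+\lambda^r\ge d/2$, and such an $r$ exists.
\end{corollary}

The table gives the case $s=2$, which corresponds to the two derivatives assumed by Rochet (2010), here required on all of $\Omega$. The last column lists the dimensions in which two rounds bring the threshold down to $n$.

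\begin{center}
\begin{tabular}{c|l|c}
$H$ & Offline threshold & Two rounds suffice\\ \hline
$0$ & $n^{1+d/4}$ & $d\le4$\\
$1/2$ & $n\log^2n$ ($d=1$),\ \ $n^{(d+3)/4}$ ($d\ge2$) & $d\le6$\\
$1$ & $n$ ($d=1$),\ \ $n\log n$ ($d=2$),\ \ $n^{(d+2)/4}$ ($d\ge3$) & $d\le8$\\
$2$ & $n$ ($d\le3$),\ \ $n\log n$ ($d=4$),\ \ $n^{d/4}$ ($d\ge5$) & $d\le12$
\end{tabular}
\end{center}

These are worst-case statements over $\mathcal C$. A simulator with further known structure may need fewer calls, and we do not determine optimal constants.

\section{Appendix}

\subsection{Technical lemmas}

\begin{lemma}\label{approx}
Let $\psi:\Omega\to\R^k$ be a measurable random field with mean $G$, such that $\|G\|_s\le2M$ and $\|\psi\|_H\le2M$. Let $N\ge2$, and let $Q$ be a cube with center in $\Theta$ and half-side $e\le1$. There is a random design of at most $CN$ calls, and a linear combination $\hat G(\theta)$ of the answers, such that for every $\theta\in Q$,
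$$\E|\hat G(\theta)-G(\theta)|\le
\begin{cases}
C\delta_1(N)&\text{if }Q=\Theta,\\
C\big(N^{-1/2}+(e^d/N)^{\lambda/d}\big)&\text{if }d>2H.
\end{cases}$$
Neither the design nor the coefficients depend on $\psi$.
\end{lemma}

\noindent\textit{Proof.} For a kernel $K$ on $\R^d$, write $K_b=b^{-d}K(\cdot/b)$, and likewise in dimension one. Let $\chi\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $K(y)=\prod_i\chi(y_i)$ and $L=K_{1/2}-K$, so that $L$ is orthogonal to polynomials of degree less than $s$. With $b_j=2^{-j}e$, Taylor's formula gives, on $Q$ and for any $J\ge0$,
\begin{equation}\label{scales}
K_e*G+\sum_{j=0}^{J-1}L_{b_j}*G=K_{b_J}*G=G+O(b_J^s).
\end{equation}

\textit{Estimating each term.} Let $Y$ be uniform on the cube concentric with $Q$ of half-side $2e$. For $\theta\in Q$, the variable $(4e)^dK_e(\theta-Y)\psi(Y)$ has mean $K_e*G(\theta)$ and second moment at most $C$. We average $N$ independent copies of it.

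Fix nodes $z_1,\dots,z_p\in[-1,1]^d$ that are unisolvent for polynomials of degree less than $s$, and let $I_{y,b}$ denote interpolation at the points $y+bz_i$. For $b\le e$ and $|y'-y|_\infty\le2b$,
$$\|(\psi-I_{y,b}\psi)(y')\|_{L^2}\le Cb^H .$$
For $H=0$ this is immediate. For $H>0$, subtract from $\psi$ its $L^2$-valued Taylor polynomial of degree $\lceil H\rceil-1$ at $y$, which $I_{y,b}$ reproduces. Given $Y$, draw $Y'$ uniformly in $Y+[-2b,2b]^d\subset\Omega$ and form
\begin{equation}\label{level}
(4e)^d(4b)^d\,K_b(\theta-Y)\,L_b(\theta-Y')\,(\psi-I_{Y,b}\psi)(Y').
\end{equation}
This takes $p+1$ calls with one seed. When $K_b(\theta-Y)\ne0$, the range of $Y'$ contains the support of $L_b(\theta-\cdot)$, so the interpolating polynomial integrates to zero. Hence \eqref{level} has mean $L_b*G(\theta)$. Its second moment is at most
$$C(eb)^d\,\|K_b\|_{L^2}^2\,\|L_b\|_{L^2}^2\,b^{2H}\le Ce^db^{2H-d}.$$
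Put $w_j=e^{d/2}b_j^{H-d/2}$ and $w=\sum_{j<J}w_j$. At scale $b_j$, average $\lceil Nw_j/w\rceil$ independent copies of \eqref{level}. Adding the terms of \eqref{scales} uses at most $C(N+J)$ calls and gives root mean square error at most
\begin{equation}\label{rmse}
C\big(b_J^s+(1+w)N^{-1/2}\big).
\end{equation}

If $d>2H$, let $b_*=(e^d/N)^{1/(d+2s-2H)}$ and take the least $J\ge0$ with $b_J\le b_*$. Since $e/b_*\le N$, we have $J\le1+\log_2N$. Summing a geometric series gives $w\le Ce^{d/2}b_*^{H-d/2}=C\sqrt N\,b_*^s$. As $b_*^s=(e^d/N)^{\lambda/d}$, both claims follow in this case.

If $d\le2H$ and $Q=\Theta$, take $J=\lceil\log_2N\rceil$. Then $w\le C$ when $d<2H$, and $w=J$ when $d=2H$. So \eqref{rmse} settles every case except the even critical one.

\textit{The even critical case.} Let $H=d/2$ be an integer, and keep $Q=\Theta$ and the same $J$. The moments of $\chi_{1/2}-\chi$ of orders $0,\dots,H-1$ vanish. It is therefore the $H$-th derivative of a smooth function supported in $[-1,1]$. Replacing the factors of $K_{1/2}$ by those of $K$ one at a time, we obtain $L=\sum_{i=1}^d\partial_i^HL^i$ with smooth $L^i$ supported in $[-1,1]^d$. Thus
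$$\sum_{j<J}L_{b_j}=\sum_{i=1}^d\partial_i^H\Gamma_i,\qquad\Gamma_i=\sum_{j<J}b_j^H\,L^i_{b_j}.$$
The function $\Gamma_i$ is supported in $[-1,1]^d$, and
$$|\Gamma_i(y)|\le C\sum_{j<J}2^{jd/2}\,\mathbf 1\{|y|_\infty\le2^{-j}\}\le C\min\big(|y|_\infty^{-d/2},2^{Jd/2}\big).$$
Hence $\int\Gamma_i^2\le CJ$. Let $\Delta_i$ be $t^{-H}$ times the forward difference of order $H$ and step $t$ in coordinate $i$. Choose $t\le1/H$ so small that $\int|\Delta_i\Gamma_i-\partial_i^H\Gamma_i|\le1/N$ for all $i$. The derivatives of $\psi$ of order $H-1$ are Lipschitz in $L^2$, so $\|\Delta_i\psi(y)\|_{L^2}\le2M$ for every such $t$. The variable
$$4^d\sum_{i=1}^d\Gamma_i(\theta-Y)\,\Delta_i\psi(Y)$$
takes a bounded number of calls and has second moment at most $CJ$. Its mean is $\sum_i(\Delta_i\Gamma_i)*G(\theta)$, which is within $C/N$ of $\sum_{j<J}L_{b_j}*G(\theta)$. Averaging $N$ copies estimates this whole sum with error at most $C\sqrt{J/N}$. \hfill$\square$

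\begin{lemma}\label{hide}
Let $r\ge1$ and $e_0=1/4$. There is $\eta>0$, independent of $n$ and $N$, with the following property. Suppose that $e_1,\dots,e_r>0$ and real functions $f_1,\dots,f_r\in C_c^\infty(\R^d)$ satisfy, for each $j$,
\begin{description}
\item[\textit{i)}] $f_j(\theta)=e_j$ whenever $|\theta|_\infty\le2(e_j+\dots+e_r)$,
\item[\textit{ii)}] $\|f_j\|_s\le\eta$,
\item[\textit{iii)}] $[f_j]_H\le\eta\,e_{j-1}^{d/2}N^{-1/2}$.
\end{description}
Then every $r$-round procedure with budget $N$ satisfies
$$\sup_{\mathcal C}\PP(|T-\theta_n^*|\ge e_r/2)\ge\tfrac14,$$
and the same with $\theta_0$ in place of $\theta_n^*$. If $r=1$, this also holds for every offline procedure.
\end{lemma}

\noindent\textit{Proof.} We first treat $r$-round procedures.

\textit{The models.} Let $u=(u_0,\dots,u_r)$ have independent components, uniform on $[-1,1]^d$. For $0\le j\le r$, put
$$\tau_j=\sum_{i=0}^je_iu_i,\qquad g_j(\theta)=\theta-\tau_0-\sum_{i=1}^ju_i\,f_i(\theta-\tau_{i-1}).$$
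Note that $g_j$ depends only on $u_0,\dots,u_j$. With independent standard $\R^d$-valued white noises $W_i$, let $Z$ be the smooth version of
$$Z(\theta)=\sum_{i=1}^r\sigma_i\int f_i(\theta-y)\,W_i(dy),\qquad\sigma_i^2=\frac N{\eta\,e_{i-1}^d}.$$
Let $\iota:\R^d\to\R^k$ append zeros. The model indexed by $u$ is
$$\mu=\mathcal N(0,I_k),\qquad\psi(\theta,x)=\iota\big(g_r(\theta)+Z(\theta)\big)-x .$$
By \textit{iii)} and the white noise isometry, $\|Z\|_H\le r\sqrt{d\eta}$. For small $\eta$, condition \textit{ii)} and $s>1$ imply that $|\tau_r|_\infty\le1/2$ and that $g_r(\theta)-\theta$ is $\frac12$-Lipschitz. By \textit{i)}, $g_r(\theta)=\theta-\tau_r$ near $\tau_r$. So for small $\eta$ the model lies in $\mathcal C$, with $\kappa(x)=C+|x|$ and $C$ depending only on $d,s,H$. Moreover $V=I$, $D=\iota^t$, and
$$\theta_0=\tau_r,\qquad\theta_n^*=\tau_r+\iota^t(\bar X-\E X_1).$$

\textit{A comparison law.} By adding calls that are ignored, assume that each round has exactly $N$ calls, answered in a fixed order. An answer is equivalent to a value of the relevant copy of $g_r+Z$. Consider a call at $\theta$. Let $\theta_1,\dots,\theta_p$ be the points already called with the same seed, and $Y_1,\dots,Y_p$ the answers. Let $\sum_ac_aZ(\theta_a)$ be the best linear predictor of $Z(\theta)$, with scalar coefficients of minimal norm. Put $\ell(f)=f(\theta)-\sum_ac_af(\theta_a)$. Each coordinate of $\ell(Z)$ has variance
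\begin{equation}\label{innov}
v=\sum_{i=1}^r\sigma_i^2\int\ell\big(f_i(\cdot-y)\big)^2dy .
\end{equation}
Both $\ell$ and $v$ depend only on the points and seeds called so far, including the present call. Since each call is a function of the past, successive Gaussian conditioning shows that the answer can be generated as
\begin{equation}\label{answer}
\sum_ac_aY_a+\ell(g_r)+\sqrt v\,\xi,
\end{equation}
where $\xi$ is a fresh standard Gaussian vector.

Let $\PP$ be the joint law of $u$, the sample, the randomization and the answers. Define $\QQ$ by the same recursion, with $g_r$ replaced by $g_{t-1}$ in \eqref{answer} during round $t$. By induction on $t$, under $\QQ$ the answers of rounds $1,\dots,t$ are functions of the sample, the randomization, the vectors $\xi$ and $u_0,\dots,u_{t-1}$. In particular, the calls of rounds $1,\dots,t$ do not involve $u_{t-1},\dots,u_r$.

\textit{The divergence.} Given $u$ and the past, the two laws of an answer in round $t$ have Kullback--Leibler divergence
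\begin{equation}\label{onecall}
\frac{|\ell(g_r-g_{t-1})|^2}{2v}\le\frac{rd}2\sum_{i=t}^r\frac{\ell\big(f_i(\cdot-\tau_{i-1})\big)^2}{v}.
\end{equation}
If $v=0$, then \eqref{innov} and continuity give $\ell(f_i(\cdot-y))=0$ for all $i$ and $y$. The two laws then coincide, and we read both sides as zero.

Let $i\ge t$. Under $\QQ$, the term $e_{i-1}u_{i-1}$ of $\tau_{i-1}$ is independent of the collection formed by its other terms and the calls of rounds $1,\dots,t$. Given these calls, $\tau_{i-1}$ therefore has a density bounded by $(2e_{i-1})^{-d}$. By \eqref{innov}, the $i$-th summand in \eqref{onecall} has $\QQ$-expectation at most $(2e_{i-1})^{-d}\sigma_i^{-2}\le\eta/N$. The chain rule over the $rN$ calls gives
$$\mathrm{KL}(\QQ,\PP)\le r^3d\,\eta/2 .$$
For small $\eta$ this is at most $1/8$. By Pinsker's inequality, the total variation distance between $\PP$ and $\QQ$ is then at most $1/4$.

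Under $\QQ$, each of $T-\theta_n^*$ and $T-\theta_0$ is the sum of $-e_ru_r$ and a vector independent of $u_r$. Each thus has norm at least $e_r/2$ with $\QQ$-probability at least $1/2$, hence with $\PP$-probability at least $1/4$. Since $\PP$ is a mixture of models in $\mathcal C$, the claim follows.

\textit{Offline procedures.} Let $r=1$. Add $\tau_0$ to both $g_0$ and $g_1$, and take $\mu=\mathcal N(\iota\tau_0,I_k)$. This leaves $F$, $V$ and the formulas for $\theta_0$ and $\theta_n^*$ unchanged. Define $\QQ$ by using $g_0(\theta)=\theta$ in \eqref{answer} for all $N$ calls. The calls do not use the sample, so under $\QQ$ they are independent of $\tau_0$, even though they are chosen sequentially. The rest of the argument is unchanged. \hfill$\square$

\subsection{Proofs}

\noindent\textbf{Proof of the lower bounds in Theorems \ref{T1} and \ref{T2}:}

\textit{The rate $N^{-1/2}$.} Take $\mu=\mathcal N(0,I_k)$ and $\psi(\theta,x)=\iota(\theta-\tau+\xi)-x$, where $\xi$ is a standard Gaussian vector. Let $\tau$ be either $0$ or a fixed vector of norm $N^{-1/2}/2$. Both models are in $\mathcal C$, with $\theta_0=\tau$ and $\theta_n^*=\tau+\iota^t\bar X$. A new seed reveals one $\mathcal N(-\tau,I)$ vector, and a reused seed reveals nothing more. For any procedure, the divergence between the two laws is thus at most $1/8$, and their total variation distance is at most $1/4$. For either target, the two events that the error is below $N^{-1/2}/4$ are disjoint. So in one of the models the error is at least $N^{-1/2}/4$ with probability at least $3/8$.

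\textit{The rate $N^{-a_r}$.} Fix a smooth function $\zeta$ equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. By scaling, for $b\le1$,
$$\|\zeta(\cdot/b)\|_s\le Cb^{-s},\qquad[\zeta(\cdot/b)]_H\le Cb^{d/2-H}.$$
For $1\le j\le r$, take
$$b_j=N^{-a_j/s},\qquad e_j=c_jN^{-a_j},\qquad f_j=e_j\,\zeta(\cdot/b_j),$$
and put $c_0=1/4$. The identity $a_j(d+2s-2H)/s=1+da_{j-1}$ gives
$$\|f_j\|_s\le Cc_j,\qquad[f_j]_H\le Cc_jN^{-(1+da_{j-1})/2}=Cc_j\,c_{j-1}^{-d/2}\,e_{j-1}^{d/2}N^{-1/2}.$$
Choose the constants $c_1,\dots,c_r$ successively, so small that \textit{ii)} and \textit{iii)} of Lemma \ref{hide} hold and $c_1+\dots+c_r\le1/2$. Then $2(e_j+\dots+e_r)\le b_j^s\le b_j$, which gives \textit{i)}. The lemma yields (L) with rate $N^{-a_r}$. Together with the previous paragraph, this covers every case except $r=1$, $d=2H$.

\textit{The critical case.} Let $d=2H$, $J=\lceil(\log_2N)/(2s)\rceil$ and $U=\sum_{j=0}^{J-1}\zeta(2^j\cdot)$. Then $U(\theta)=J$ for $|\theta|_\infty\le2^{-J}$, and $\|U\|_s\le C2^{Js}\le C\sqrt N$. For $|\alpha|<H$,
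$$\|\partial^\alpha U\|_{L^2}\le C\sum_j2^{j(|\alpha|-d/2)}\le C .$$
If $d$ is odd and $|\alpha|=H-1/2$, then for every $h\in\R^d$,
$$\|\partial^\alpha U(\cdot+h)-\partial^\alpha U\|_{L^2}\le C\sum_j2^{-j/2}\min(1,2^j|h|)\le C|h|^{1/2},$$
so $[U]_H\le C$. If $d$ is even and $|\alpha|=H$, the derivatives $\partial^\alpha$ of the $J$ summands have equal $L^2$ norms. They are supported in the shells $2^{-j}\le|\theta|_\infty\le2^{1-j}$, which overlap in null sets. Hence $\|\partial^\alpha U\|_{L^2}\le C\sqrt J$ and $[U]_H\le C\sqrt J$.

Take $f_1=cN^{-1/2}U$ for odd $d$ and $f_1=c(NJ)^{-1/2}U$ for even $d$, and let $e_1=f_1(0)$. In both cases $e_1$ is of order $\delta_1(N)$. For small $c$, conditions \textit{ii)} and \textit{iii)} hold. So does \textit{i)}, because $s>1$ gives $JN^{-1/2}\le C2^{-J}$. Lemma \ref{hide} completes the proof. \hfill$\square$

\bigskip
\noindent\textbf{Proof of the upper bounds in Theorems \ref{T1} and \ref{T2}:}
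Fix $r\ge1$ and $\varepsilon>0$. It suffices to use $CN$ calls, since dividing $N$ by a constant changes $\delta_r(N)$ by a bounded factor. Fix an integer $p$ with $\delta_1(n^p)=o(n^{-1/2})$. We may assume $N\le n^p$: otherwise we use the budget $n^p$ and absorb $C\delta_r(n^p)$ in the term $\varepsilon n^{-1/2}$. Below, $o(\cdot)$ refers to $\min(n,N)\to\infty$ and is uniform over $\mathcal C$.

\textit{A pilot estimate.} Let $t=1/\lceil N^{1/(2d+5)}\rceil$. At each node $\theta$ of $t\mathbb Z^d\cap[-2,2]^d$, let $\tilde\Phi(\theta,\cdot)$ be the average of $\lceil Nt^d\rceil$ calls with distinct seeds, and put $\tilde F=\int\tilde\Phi\,d\mu_n$. This takes at most $CN$ calls. Let $\mathcal E$ be the event on which
\begin{gather*}
\int\kappa^2d\mu_n\le2M^2,\qquad\sup_\Theta|F_n-F|\le Cn^{-1/(d+3)},\\
|\nabla F_n(\theta_0)-D|+\Big|\int\Phi(\theta_0,\cdot)\Phi^t(\theta_0,\cdot)\,d\mu_n-V\Big|\le n^{-1/4},\\
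\int|\tilde\Phi(\theta,\cdot)-\Phi(\theta,\cdot)|^2d\mu_n\le t^4\quad\text{at every node.}
\end{gather*}
Then $\PP(\mathcal E)=1-o(1)$. The first and third conditions follow from Chebyshev's inequality. For the second, apply it on a grid of mesh $n^{-1/(d+3)}$, and use that $F$ and $F_n$ are $C$-Lipschitz under the first condition. By Markov's inequality and a union bound, the last condition fails with probability at most $Ct^{-2d-4}/N=o(1)$.

We work on $\mathcal E$. Outside it, the procedure may be completed arbitrarily within the budget wherever it is undefined. Let $\tilde\theta$ minimize $|\tilde F|$ over the nodes in $\Theta$. Comparing with the node nearest to $\theta_0$ and using Assumption 1, we get
$$|\tilde\theta-\theta_0|\le C\big(t+n^{-1/(d+3)}\big)=o(\rho),\qquad\rho=N^{-a},$$
for a fixed positive $a<\min\{1/(2d+5),\,1/(p(d+3))\}$. Let $R$ be the closed cube with center $\tilde\theta$ and half-side $\rho$. For large $n,N$ it contains $\theta_0$ and lies in $\Theta$.

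Let $\tilde D$ be the matrix of forward difference quotients of $\tilde F$ at $\tilde\theta$, and let $\tilde V=\int\tilde\Phi(\tilde\theta,\cdot)\tilde\Phi^t(\tilde\theta,\cdot)\,d\mu_n$. Since $\|F_n\|_s\le2M$ and $|\tilde F-F_n|\le t^2$ at the nodes,
$$\sup_R|\tilde D-\nabla F_n|\le C\rho^{\min(s-1,1)} .$$
Also $\tilde\Phi(\tilde\theta,\cdot)-\Phi(\theta_0,\cdot)$ is $o(1)$ in $L^2(\mu_n)$, so $\tilde V=V+o(1)$. Assumption 1 gives $|D^th|\ge|h|/M$ for all $h$. With Assumption 2, it follows that
$$A=[\tilde D\tilde V^{-1}\tilde D^t]^{-1}\tilde D\tilde V^{-1}=BDV^{-1}+o(1),\qquad|A|\le C,\qquad A\tilde D^t=I .$$
The map $S(\theta)=\theta-AF_n(\theta)$ is therefore $\gamma$-Lipschitz on $R$, with $\gamma=C\rho^{\min(s-1,1)}$. Since $|S(\theta_0)-\tilde\theta|=o(\rho)$, it maps $R$ into itself and has a fixed point $\theta^\dagger\in R$. From
$$|\theta^\dagger-S(\theta_0)|\le\frac\gamma{1-\gamma}\,|AF_n(\theta_0)|$$
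we obtain $|\theta^\dagger-\theta_n^*|\le o(1)\,|F_n(\theta_0)|$. As $\E|F_n(\theta_0)|^2\le M^2/n$, this is at most $\varepsilon n^{-1/2}$ with probability $1-o(1)$. It remains to approximate $\theta^\dagger$.

\textit{Refinement.} Condition on the sample and the pilot. The field $\int\psi(\cdot,x)\,d\mu_n(x)$ has mean $F_n$ and satisfies the hypotheses of Lemma \ref{approx}. Let $R'\subset R$ be closed and convex, with $\theta^\dagger\in R'$. Let $\hat F_1,\dots,\hat F_q$ be independent approximations of $F_n$ with mean error at most $\delta$ at each point of $R'$. Starting anywhere in $R'$, iterate
$$\theta^{(l)}=\Pi_{R'}\big(\theta^{(l-1)}-A\hat F_l(\theta^{(l-1)})\big),$$
where $\Pi_{R'}$ is the Euclidean projection. Since $\hat F_l$ is independent of $\theta^{(l-1)}$,
$$\E|\theta^{(l)}-\theta^\dagger|\le\gamma\,\E|\theta^{(l-1)}-\theta^\dagger|+C\delta .$$
A fixed $q$ makes $\gamma^q\le1/N$ for large $N$, and then
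\begin{equation}\label{refine}
\E|\theta^{(q)}-\theta^\dagger|\le C(\delta+1/N).
\end{equation}

\textit{The first round.} Make the pilot calls and, with new seeds, $q$ independent copies of the design of Lemma \ref{approx} for $Q=\Theta$. None of these calls depends on the sample or on an answer. Refinement with $R'=R$ gives an estimate $T_1$. By \eqref{refine} and Markov's inequality, $|T_1-\theta^\dagger|\le C_1\delta_1(N)$ except with probability $\varepsilon/(2r)$, where $C_1$ depends on $\varepsilon$. This proves (U) in Theorem \ref{T1}.

\textit{Later rounds, $d>2H$.} Suppose that round $j$ has produced $T_j\in R$ with $|T_j-\theta^\dagger|\le e_j=C_j\delta_j(N)$. If $a_j\ge1/2$, the required rate is reached and we stop. Otherwise, condition on the past and let $Q$ be the cube with center $T_j$ and half-side $e_j$, which is at most $1$ for large $N$. In round $j+1$, run $q$ independent copies of the design of Lemma \ref{approx} on $Q$ with new seeds, and refine with $R'=R\cap Q$. Since $a_{j+1}=\lambda(a_j+1/d)$,
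$$N^{-1/2}+(e_j^d/N)^{\lambda/d}=N^{-1/2}+C_j^\lambda N^{-a_{j+1}}\le(1+C_j^\lambda)\,\delta_{j+1}(N).$$
By \eqref{refine}, $|T_{j+1}-\theta^\dagger|\le C_{j+1}\delta_{j+1}(N)$ except with conditional probability $\varepsilon/(2r)$. After $r$ rounds the total failure probability is at most $\varepsilon/2+o(1)$.

\textit{Later rounds, $d\le2H$.} In the second round, make $N$ calls at $T_1$ with new seeds. Their average, integrated against $\mu_n$, is an estimate $\hat F$ of $F_n(T_1)$ with mean error at most $CN^{-1/2}$. The estimate $T_2=T_1-A\hat F$ satisfies
$$|T_2-\theta^\dagger|\le\gamma\,|T_1-\theta^\dagger|+C|\hat F-F_n(T_1)| .$$
Since $\gamma\,\delta_1(N)=o(N^{-1/2})$, Markov's inequality gives (U). \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollaries \ref{C1} and \ref{C2}:}
By (L), efficiency forces $n\delta_r(N_n)^2\to0$. Conversely, suppose this holds, so that $N_n\to\infty$. For each $j$ and all large $n$, (U) provides a procedure with $\sup_{\mathcal C}\PP(\sqrt n\,|T-\theta_n^*|>2/j)\le1/j$. Letting $j$ grow slowly with $n$ gives an efficient sequence. Solving $n\delta_r(N_n)^2\to0$ for $N_n$ gives the stated thresholds.

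Finally, $s>1$ implies $\lambda>d/(d+2)$. Hence $\sum_{j\ge1}\lambda^j>d/2$, and $a_r\ge1/2$ for some finite $r$. \hfill$\square$

\end{document}
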